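# Majorizing Measures Decide Which Analytic Parameter Spaces Carry a Lipschitz Family Without a Universal Code

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how small a class of discrete distributions can be and still defeat every estimate in information divergence. Let $T$ be an analytic metric space. All families indexed by $T$ that are Lipschitz in $L_1$ distance can be estimated consistently if and only if $T$ carries a pointwise majorizing measure. Otherwise there is such a family, with entropies below one bit, on which every estimate has infinite divergence and every code has infinite mean length, almost everywhere under one prior. The analogous result holds for Hellinger distance. We also find the minimax risk of the worst Lipschitz family, up to absolute constants, at every sample size, and an exact integral test for covering numbers.**

***Index Terms*—Distribution estimation, information divergence, universal coding, countable alphabet, majorizing measure, metric entropy.**

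## I. Introduction

On a countably infinite alphabet, two distributions can be arbitrarily close in $L_1$ distance and have infinite information divergence. A class that is easy to learn in $L_1$ may therefore be impossible to compress. Kieffer [2] characterized the classes that have a universal code. Györfi, Páli, and van der Meulen [1] exhibited a compact parametric family of finite entropy in which every sequence of estimates has infinite divergence at some member, and they pointed to the smallness of this family as a gain over [2]. This paper finds the exact limit of that gain. We characterize the parameter spaces on which such a counterexample can be built, and we determine what remains of it on smaller spaces.

Let $\mathcal X=\{1,2,\dots\}$, and let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$ on $\mathcal X$. We write $\log$ for the binary logarithm, $H(\mu)$ for the entropy, and
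$$I(\mu,\nu)=\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}.$$
An estimate $\hat\mu_n$ assigns a distribution on $\mathcal X$ to each sample in $\mathcal X^n$. A code is a uniquely decodable binary code on $\mathcal X^n$, with length function $l_n$ and mean length $\bar l_n$. Its redundancy per letter is
$$R_n=\frac1n E\{l_n(X_1^n)+\log\mu^n(X_1^n)\},$$
which equals $\bar l_n/n-H(\mu)$ when the entropy is finite. A sequence of codes is *weakly universal* for a class if $R_n\to0$ for each member [3].

Fix $p\in\{1,2\}$ throughout, and put
$$d_p(\mu,\nu)=\Big(\sum_x|\mu(x)^{1/p}-\nu(x)^{1/p}|^p\Big)^{1/p}.$$
Thus $d_1$ is the $L_1$ distance, $d_2$ is the Hellinger distance, and $d_2^2\le d_p^p$.

Let $(T,d)$ be a nonempty separable metric space, with closed balls $B(t,r)$. A *Lipschitz family* is a family $\{\mu_t:t\in T\}$ of distributions on $\mathcal X$ such that
$$d_p(\mu_s,\mu_t)\le d(s,t)\qquad\text{for all }s,t\in T.$$
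Every class of distributions is a Lipschitz family indexed by itself. We call $T$ *analytic* if it is a continuous image of a complete separable metric space. All Borel subsets of complete separable metric spaces are analytic.

For a Borel probability measure $m$ on $T$, define
$$J(t,m,a)=\int_0^a\log\frac1{m(B(t,y^{1/p}))}\,dy.$$
The decisive property is the existence of a pointwise majorizing measure.

**Condition 1:** There is a probability measure $m$ on $T$ such that $J(t,m,1)<\infty$ for every $t\in T$.

Our main result, Theorem 2, says that an analytic space carries a Lipschitz counterexample exactly when Condition 1 fails. Theorem 3 is its finite-sample form. Theorem 5 gives the resulting test for covering numbers. In $L_1$ distance the logarithm of the covering number of a counterexample can be as small as order $1/(\varepsilon\log(1/\varepsilon))$, but it cannot be integrable at zero. For the family in [1] it has order $\varepsilon^{-2}\log^2(1/\varepsilon)$.

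We begin with the positive half, which needs no assumption on likelihood ratios, supports, or entropies.

**Theorem 1:** Let $\{\mu_t\}$ be a Lipschitz family, let $m$ be a probability measure on $T$, and put $Q_n=\int\mu_s^n\,m(ds)$. Then for all $t$ and $n$,
$$\frac1nI(\mu_t^n,Q_n)\le14\,J(t,m,1/n).\tag{1}$$
Consequently there are an estimate and a code such that, for every $t$,
$$E\{I(\mu_t,\hat\mu_n)\}\le14\,J(t,m,1/n),\qquad R_n\le14\,J(t,m,1/n)+\frac2n.\tag{2}$$

*Proof:* Fix $t$ and $n$, and take expectations under $\mu_t^n$. Put
$$M(y)=m\big(B(t,(y/n)^{1/p})\big),\qquad K=\int_0^1\ln\frac1{M(y)}\,dy=n(\ln2)\,J(t,m,1/n).$$
We may assume that $K<\infty$, so that $M(y)>0$ for $y>0$. Define
$$Z_s=\sqrt{\frac{\mu_s^n(X_1^n)}{\mu_t^n(X_1^n)}},\qquad Z=\int Z_s\,m(ds),\qquad u(s)=1-EZ_s.$$
Then $0\le u(s)\le1$, and
$$u(s)=1-\Big(1-\frac{d_2(\mu_s,\mu_t)^2}{2}\Big)^n\le\frac n2\,d(s,t)^p.\tag{3}$$
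Since $EZ_s^2\le1$, we also have
$$E(1-Z_s)^2\le2u(s).\tag{4}$$
By (3), $m\{u>y\}\le1-M(y)\le\ln(1/M(y))$, and so $\int u\,dm\le K$. With (4) and Jensen's inequality, this gives
$$E(1-Z)\le K,\qquad E(1-Z)^2\le2K.\tag{5}$$

Next we bound the lower tail of $Z$. Let $\bar Z_y$ be the $m$-average of $Z_s$ over the ball that defines $M(y)$. Then $Z\ge M(y)\bar Z_y$, and $E(1-\bar Z_y)^2\le y$ by (3) and (4). For $W=(\ln(1/(2Z)))^+$, Chebyshev's inequality therefore yields
$$\Pr\{W>\ln(1/M(y))\}\le\Pr\{\bar Z_y<1/2\}\le4y.$$
Thus the upper $a$-quantile of $W$ is at most $\ln(1/M(a/4))$. Integrating over $a$, we get
$$EW\le\int_0^1\ln\frac1{M(a/4)}\,da\le4K.\tag{6}$$

For every $z>0$,
$$-\ln z\le(1-z)+(1-z)^2+\Big(\ln\frac1{2z}\Big)^+.\tag{7}$$
Indeed, on $[1/2,\infty)$ the right side minus the left has derivative $(1-z)(1-2z)/z$ and vanishes at $z=1$. For $z<1/2$ it suffices to note that $\ln2<3/4$.

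Jensen's inequality gives $Q_n(X_1^n)/\mu_t^n(X_1^n)\ge Z^2$. Hence, by (5)–(7),
$$(\ln2)\,I(\mu_t^n,Q_n)\le2E\{-\ln Z\}\le14K,$$
which is (1).

For the estimate we use the construction of [1, Theorem 1]. Average the conditional distributions, under $Q_n$, of the next letter given $X_1^i$, over $0\le i<n$. The chain rule and convexity give $E\{I(\mu_t,\hat\mu_n)\}\le I(\mu_t^n,Q_n)/n$. For the code, average $Q_n$ with a strictly positive distribution on $\mathcal X^n$ and take the Shannon code. Its lengths are at most $-\log Q_n+2$. □

**Remark 1:** The usual bounds for Bayes mixtures rely on divergence neighborhoods, or on a hypothesis that allows divergence to be controlled by Hellinger distance; see [4], [5]. In the families below, distinct members typically have infinite divergence from each other. Inequality (1) compensates by using metric balls of all small radii.

## II. Without a Majorizing Measure Some Lipschitz Family Cannot Be Estimated

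Call a prior $\pi$ on $T$ *defeating* for $\{\mu_t\}$ if, for every sequence of estimates, $\pi$-almost every $t$ satisfies
$$I(\mu_t,\hat\mu_n)=\infty\qquad\text{for all }n\ge1\text{ and all samples in }\mathcal X^n.\tag{8}$$
A sequence of estimates takes only countably many values. So $\pi$ is defeating if and only if, for each fixed distribution $\nu$, we have $I(\mu_t,\nu)=\infty$ for $\pi$-almost every $t$.

**Theorem 2:** Let $T$ be an analytic metric space.

a) If Condition 1 holds, every Lipschitz family has estimates with $E\{I(\mu_t,\hat\mu_n)\}\to0$ for all $t\in T$.

b) If Condition 1 fails, there is a Lipschitz family, with $H(\mu_t)<1$ for all $t\in T$, that has a defeating prior carried by a compact subset of $T$.

*Proof:* Part a) follows from (2), since $J(t,m,1)<\infty$ implies $J(t,m,1/n)\to0$.

Part b) takes three steps. We associate a Lipschitz family with any tree of well-separated balls (Step 1). We then find a tree in which every branch has infinite weight (Step 2). Finally we choose a branch at random (Step 3).

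*Step 1)* A *packing tree* is a rooted tree, finite or infinite, in which every node has finitely many children. Each nonroot node $v$ has a center $t_v\in T$ and a radius $0<r_v\le1$, subject to two rules.

i) Distinct children $v,w$ of one node satisfy $r_v=r_w$ and $d(t_v,t_w)\ge4r_v$.

ii) A child $w$ of a nonroot node $v$ satisfies $d(t_w,t_v)+3r_w\le r_v$.

A *branch* is a maximal descending path from the root, with the root omitted. Let $b_v$ be the number of children of the parent of $v$. The *weight* of a branch is the sum of $r_v^p\log b_v$ over its nodes.

For each nonroot node define
$$F_v(t)=\min\{r_v,\ (2r_v-d(t,t_v))^+\},\qquad t\in T.$$
This function is 1-Lipschitz. It equals $r_v$ exactly on $B(t_v,r_v)$, and it is positive exactly on the open ball $O_v$ of radius $2r_v$ about $t_v$.

By i), siblings have disjoint sets $O_v$. By ii), if $w$ is a child of $v$, then
$$O_w\subset B(t_v,r_v-r_w),\qquad r_w\le r_v/3.\tag{9}$$
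Hence, for each $s\in T$, the nodes with $F_v(s)>0$ form an initial segment $v_1,v_2,\dots$ of a branch. In particular $\sum_vF_v(s)\le3/2$.

We claim that
$$\sum_v|F_v(s)-F_v(t)|\le5\,d(s,t).\tag{10}$$
By symmetry it suffices to bound $\sum_i(F_{v_i}(s)-F_{v_i}(t))^+$ by $\frac52d(s,t)$. Let $k$ be the first index with $t\notin B(t_{v_k},r_{v_k})$. If there is none, the sum vanishes. Otherwise the terms with $i<k$ vanish, and the $k$th term is at most $d(s,t)$. If the segment continues beyond $v_k$, then $s\in O_{v_{k+1}}$, so (9) gives $d(s,t)\ge r_{v_{k+1}}$. The remaining terms then total at most
$$\sum_{i>k}r_{v_i}\le\tfrac32r_{v_{k+1}}\le\tfrac32d(s,t).$$
This proves (10).

Identify the nodes with distinct letters of $\mathcal X$. Put
$$\mu_t(v)=\big(F_v(t)/10\big)^p\tag{11}$$
for nonroot $v$, and give the remaining mass to the root.

The $p$th root of this remaining mass is $g(\|F(t)\|_p/10)$, where $g(z)=(1-z^p)^{1/p}$. The argument lies in $[0,0.15]$, where $g$ is 1-Lipschitz. By (10),
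$$d_p(\mu_s,\mu_t)\le\tfrac2{10}\|F(s)-F(t)\|_1\le d(s,t).$$
So (11) is a Lipschitz family on all of $T$.

The positive nonroot masses of $\mu_t$ are bounded, in order, by $3^{-k}/10$, $k=0,1,\dots$. Therefore
$$H(\mu_t)\le0.15\log e+\sum_{k\ge0}\frac{3^{-k}}{10}\log(10\cdot3^k)<1.$$
We shall also use the following consequence of the construction.

iii) If $t\in B(t_v,r_v)$ for every node $v$ of some branch, then $\mu_t$ gives mass $q_v=(r_v/10)^p$ to each node of that branch, and no mass to any other nonroot node.

*Step 2)* The *size* of a finite packing tree is the least weight of its branches. The tree consisting of the root alone has size zero. For nonempty $A\subset T$ and $0<\delta\le1$, let $\tau_\delta(A)$ be the supremum of the sizes of finite packing trees with centers in $A$ and radii at most $\delta$.

Call $A$ *tame* if some probability measure $m$ on $T$ has $J(t,m,1)<\infty$ for all $t\in A$. A countable union of tame sets is tame, as one sees by mixing their measures with positive weights. The integrand of $J$ is nonincreasing, so Lemma 1 of the Appendix shows that
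$$A\text{ is not tame}\quad\Longrightarrow\quad\tau_\delta(A)=\infty\text{ for every }0<\delta\le1.\tag{12}$$

Write $T=\varphi(S)$, with $S$ complete and separable and $\varphi$ continuous. Remove from $S$ all open sets whose images are tame, and call the closed remainder $S_0$. The removed set is a countable union of such open sets, so its image is tame. Since $T$ is not tame, $S_0$ is nonempty.

Moreover, no nonempty relatively open subset of $S_0$ has a tame image. Indeed, if $U$ is open and $\varphi(U\cap S_0)$ is tame, then $\varphi(U)$ is tame, and so $U$ was removed.

We build a packing tree in stages. At stage 1, use (12) to choose a finite tree of size at least 1 with centers in $\varphi(S_0)$.

Suppose that $v$ is a leaf of a finite tree chosen at stage $j$ with centers in $\varphi(U)$, where $U$ is relatively open in $S_0$. Choose $e_v\in U$ with $\varphi(e_v)=t_v$. Choose a relatively open set $U_v$ with
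$$e_v\in U_v\subset U,\qquad\operatorname{diam}U_v\le1/j,\qquad\varphi(U_v)\subset B(t_v,r_v/2).$$
At stage $j+1$, use (12) to choose a finite tree of size at least 1, with centers in $\varphi(U_v)$ and radii at most $r_v/6$. Identify its root with $v$. Rule ii) is preserved.

Do this at every leaf and every stage. Each branch $\beta$ of the resulting tree gains weight at least 1 per stage, so
$$\sum_{v\in\beta}r_v^p\log b_v=\infty.\tag{13}$$

The points $e_v$ chosen along $\beta$ form a Cauchy sequence in $S$. Let $t(\beta)\in T$ be the image of its limit. By continuity and (9), $t(\beta)\in B(t_v,r_v)$ for every $v\in\beta$. The radii tend to zero uniformly with depth, so $\beta\mapsto t(\beta)$ is continuous on the compact space of branches. Its range is therefore compact.

*Step 3)* Choose $\beta$ by starting at the root and repeatedly moving to a uniformly chosen child. Let $\pi$ be the law of $t(\beta)$, and put $a_v=\Pr\{v\in\beta\}$. Then $0<a_v\le1/b_v$.

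For any distribution $\nu$ on $\mathcal X$,
$$E\Big\{\sum_{v\in\beta}\frac{\nu(v)}{a_v}\Big\}\le1.$$
Almost surely, therefore, $\nu(v)\le a_v\le1/b_v$ for all but finitely many $v\in\beta$. By iii) and (13),
$$\sum_x\mu_{t(\beta)}(x)\log\frac1{\nu(x)}\ge10^{-p}\sum_{v\in\beta}r_v^p\log\frac1{\nu(v)}=\infty\qquad\text{a.s.}$$
The entropy is finite, so $I(\mu_{t(\beta)},\nu)=\infty$ almost surely. Thus $\pi$ is defeating. □

The same construction shows that Theorem 1 is sharp, in the minimax sense, on every parameter space and at every sample size. Put
$$\Gamma_n(T)=\inf_m\ \sup_{t\in T}J(t,m,1/n).$$

**Theorem 3:** There is an absolute constant $c>0$ such that, for every separable metric space $T$ and every $n\ge1$,
$$c\,\Gamma_n(T)\le\sup_{\{\mu_t\}}\ \inf_{\hat\mu_n}\ \sup_{t\in T}E\{I(\mu_t,\hat\mu_n)\}\le14\,\Gamma_n(T).\tag{14}$$
The outer supremum is over all Lipschitz families, and infinite values are allowed. The bounds remain valid if only families with entropies below one bit are admitted.

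*Proof:* The upper bound follows from (2).

For the lower bound put $\delta=n^{-1/p}$. Take a finite packing tree with radii at most $\delta$ and size $\sigma>0$, and form the family (11). The total nonroot mass of each member is at most $(0.15\,\delta)^p\le0.15/n$. Thus, with probability at least $0.85$, all $n$ observations equal the root. If $\nu$ is the value of the estimate on that sample, then
$$E\{I(\mu_t,\hat\mu_n)\}\ge0.85\,I(\mu_t,\nu)\qquad\text{for all }t.$$

Choose a random branch as in Step 3, and let $t$ be the center of its leaf. Then iii) applies. In the identity
$$(\ln2)\,I(\mu_t,\nu)=\sum_x\Big[\mu_t(x)\ln\frac{\mu_t(x)}{\nu(x)}-\mu_t(x)+\nu(x)\Big]$$
all terms are nonnegative. The term belonging to a nonroot node $v$ has mean
$$a_vq_v\ln\frac{q_v}{\nu(v)}-a_vq_v+\nu(v)\ge a_vq_v\ln\frac1{a_v}\ge a_vq_v\ln b_v,$$
because the left side is minimized at $\nu(v)=a_vq_v$. Summing over $v$, we find that the mean of $I(\mu_t,\nu)$ is at least $10^{-p}\sigma$.

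The middle term of (14) is therefore at least $0.0085\,\tau_\delta(T)$. Lemma 1 gives $\Gamma_n(T)\le C_0\tau_\delta(T)$, which completes the proof. □

**Remark 2:** The counterexample need not distort the geometry of a given class. Let $T$ itself be an analytic class of distributions, with metric $d_p$, that violates Condition 1. Let $\{\mu_t\}$ be the family of Theorem 2b), and fix $0<\eta<1$. Form $\mu_t'$ by placing $(1-\eta)t$ on the even integers and $\eta\mu_t$ on the odd integers. Then
$$(1-\eta)\,d_p(s,t)^p\le d_p(\mu_s',\mu_t')^p\le d_p(s,t)^p.$$
The chain rule, applied after conditioning on parity, shows that $\pi$ is still defeating.

Condition 1 is unchanged when the metric is replaced by a bi-Lipschitz equivalent one. Among analytic classes, it is therefore the weakest sufficient condition for consistent estimation that has this invariance.

## III. Universal Coding Obeys an Exact Integral Test

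**Theorem 4:** Let $T$ be an analytic metric space. Every Lipschitz family of memoryless sources indexed by $T$ has a weakly universal code if and only if Condition 1 holds. Moreover, whenever a family has a defeating prior $\pi$, every sequence of codes satisfies, for $\pi$-almost every $t$,
$$\bar l_n=\infty\ \text{ for all }n,\qquad\limsup_{n\to\infty}\frac{l_n(X_1^n)}n=\infty\quad\text{a.s.}\tag{15}$$

*Proof:* Sufficiency follows from (2). Necessity follows from Theorem 2b) and (15), so it remains to prove (15).

By Kraft's inequality, the numbers
$$\sum_{n\ge1}2^{-n}\sum_{w\in\mathcal X^{n-1}}2^{-l_n(wx)},\qquad x\in\mathcal X,$$
have sum at most 1. Normalize them to a distribution $\nu$. Then
$$l_n(X_1^n)\ge-\log\nu(X_n)-n.$$
For $\pi$-almost every $t$ we have $I(\mu_t,\nu)=\infty$, and hence $E\{-\log\nu(X_1)\}=\infty$. This gives $\bar l_n=\infty$. It also gives $\sum_n\Pr\{-\log\nu(X_n)>Cn\}=\infty$ for every $C>0$. These events are independent, so the Borel–Cantelli lemma gives the second assertion. □

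For a class of distributions, let $N(\varepsilon)$ be the least number of closed $d_p$-balls of radius $\varepsilon$, centered in the class, that cover it. Given a nonincreasing function $\psi:(0,1]\to[1,\infty)$, we consider the classes with
$$\log N(y^{1/p})\le\psi(y),\qquad0<y\le1.\tag{16}$$
Put $\Psi(a)=\int_0^a\psi(y)\,dy$.

**Theorem 5:** Let $\psi:(0,1]\to[1,\infty)$ be nonincreasing.

a) If $\Psi(1)<\infty$, every class satisfying (16) has estimates and codes such that, for all its members and all $n$,
$$E\{I(\mu,\hat\mu_n)\}\le56\,\Psi(1/n),\qquad R_n\le58\,\Psi(1/n).$$

b) There is a class satisfying (16) whose members are all relabelings of the geometric distribution $(2^{-k})_{k\ge1}$, with the following properties. If $\Psi(1)=\infty$, it has a defeating prior, so that (8) and (15) hold. If $\Psi(1)<\infty$, then for every $n$ every code has $R_n\ge\Psi(1/n)/16$ at some member.

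*Proof:* a) Index the class by itself and fix $n$. Put $m=\sum_{j\ge1}2^{-j}m_j$, where $m_j$ is uniform on the centers of a minimal cover of radius $(2^{-j}/n)^{1/p}$. Split the integral defining $J$ at the points $2^{-j}/n$. This gives
$$J(t,m,1/n)\le\sum_{j\ge1}\frac{2^{-j}}n\big(j+\psi(2^{-j}/n)\big)\le\frac2n+2\Psi(1/n)\le4\Psi(1/n).$$
Now apply (2).

b) Put $L_1=0$. For $k\ge2$ put $y_k=2^{2-k}$ and $L_k=\lfloor\psi(y_k)\rfloor$. Identify the pairs consisting of a positive integer and a finite binary word with the letters of $\mathcal X$. For $t\in\{0,1\}^\infty$, let $\mu_t$ give mass $2^{-k}$ to
$$x_k(t)=(k,\ t_1\cdots t_{L_k}),\qquad k\ge1.$$
If $s$ and $t$ share their first $L_k$ bits, then $d_p(\mu_s,\mu_t)^p\le2^{1-k}$. For $y_k/2\le y\le y_k$ we thus have $\log N(y^{1/p})\le L_k\le\psi(y)$, which is (16).

Since $L_k\ge\psi(y_k)/2$ and $\psi$ is nonincreasing,
$$\sum_{k\ge2:\ y_k\le1/n}2^{-k}L_k\ge\frac18\sum_{k\ge2:\ y_k\le1/n}y_k\psi(y_k)\ge\frac18\Psi(1/n).\tag{17}$$

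Let the bits of $t$ be independent and fair. For every $\nu$ we have $E\{\sum_k2^{L_k}\nu(x_k(t))\}\le1$. Hence, almost surely, $\nu(x_k(t))\le2^{-L_k}$ for all large $k$. If $\Psi(1)=\infty$, then (17) and $H(\mu_t)=2$ give $I(\mu_t,\nu)=\infty$ almost surely.

Now suppose that $\Psi(1)<\infty$. Let $\kappa$ be the largest first coordinate in the sample $X_1^n$. The first coordinates are independent of $t$, and given them the sample is equivalent to the first $L_\kappa$ bits of $t$. Under the mixture, the entropy of the sample is therefore $2n+EL_\kappa$. By the noiseless coding theorem, the average of $R_n$ over $t$ is at least $EL_\kappa/n$.

If $y_k\le1/n$, then
$$\Pr\{\kappa=k\}\ge n2^{-k}(1-2^{1-k})^{n-1}\ge n2^{-k-1}.$$
Together with (17), this gives $EL_\kappa/n\ge\Psi(1/n)/16$. □

**Remark 3:** Theorem 5b) contains Theorems 2 and 3 of [1]. In the family used there, a mass of order $(\log k)/k^2$ lies at one of $2^k$ locations, for each $k\ge2$. Specifying the first $K$ locations costs order $K^2$ bits and leaves an $L_1$ error of order $(\log K)/K$. A Gilbert–Varshamov packing of the locations with $K<k\le2K$ gives a matching lower bound. For that family, then, $\log N(\varepsilon)$ has order $\varepsilon^{-2}\log^2(1/\varepsilon)$.

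Taking $p=1$ and $\psi(y)=1/(y\ln(e/y))$ gives a much smaller counterexample, and Theorem 5a) shows exactly where such reductions must stop. The dividing integrals are
$$\int_0^1\log N(\varepsilon)\,d\varepsilon\quad\text{in }L_1\text{ distance},\qquad\int_0^1\varepsilon\log N(\varepsilon)\,d\varepsilon\quad\text{in Hellinger distance}.$$
The idea of hiding known masses at random locations comes from [1]. A related example with a single rare letter appears in [6, Proposition 6].

**Remark 4:** For memoryless sources of finite entropy, Kieffer's criterion [2] for the existence of a weakly universal code can be written as follows; see [1, Remark 2].

**Condition 2:** There is a distribution $\nu$ such that $I(\mu,\nu)<\infty$ for every member $\mu$.

Hosseini and Santhanam [7] later characterized uniformly vanishing redundancy by means of tail redundancy. Both criteria ask for reference distributions with suitable divergences from the given class. Our results identify when the distances within the class force such a distribution to exist: an analytic space satisfies Condition 1 if and only if all its Lipschitz families satisfy Condition 2. A particular family can satisfy Condition 2 even though its parameter space violates Condition 1.

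**Remark 5:** The closest quantitative results are those of Haussler and Opper [4] and Yang and Barron [5]. Their upper bounds in terms of Hellinger covering numbers need additional control of the divergence, a restriction noted for infinite alphabets in [6, Remark 7].

Suppose that the Hellinger covering numbers satisfy $\log N(\varepsilon)=O(\varepsilon^{-\alpha})$. When divergence is comparable to squared Hellinger distance, their methods give redundancy $O(n^{-2/(2+\alpha)})$ per letter. Without that assumption, Theorem 5 shows that the worst case has the strictly larger order $n^{\alpha/2-1}$ for $0<\alpha<2$, and is infinite for $\alpha\ge2$.

In finite dimension, by contrast, the classical upper bound needs no extra assumption. Suppose that $N(\varepsilon)\le A\varepsilon^{-D}$ for $\varepsilon\le1$ in Hellinger distance, and put $\theta=2^{-1-D/2}$. Take $m$ as in the proof of Theorem 5a). Given a member $t$, choose from the $j$th cover a center $s_j$ whose ball contains $t$. Let $m'$ put mass $(1-\theta)\theta^{j-1}$ at $s_j$, for $j\ge1$. Then
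$$m\ge\theta A^{-1}n^{-D/2}m',\qquad J(t,m',1/n)\le\frac2n\log\frac1\theta.$$
Applying (1) to $m'$, we see that the code built from $m$ satisfies, throughout the class,
$$nR_n\le\frac D2\log n+\log A+29\Big(1+\frac D2\Big)+2.$$

## Appendix

Majorizing measures and their comparison with separated trees come from the work of Fernique [8] and Talagrand [9], [10] on Gaussian processes. The proof below is Talagrand's greedy partitioning argument, adapted to our integral and our trees.

**Lemma 1:** There is an absolute constant $C_0$ with the following property. If $A\subset T$ is nonempty, $0<\delta\le1$, and $\tau_\delta(A)<\infty$, then some probability measure $m$ on a countable subset of $A$ satisfies
$$J(t,m,\delta^p)\le C_0\,\tau_\delta(A)\qquad\text{for all }t\in A.$$

*Proof:* The case of a single point is trivial. For $m$ carried by $A$ and $t\in A$, the integrand of $J$ vanishes when $y^{1/p}\ge\operatorname{diam}A$. We may therefore assume that $\delta\le\operatorname{diam}A$. Write $\tau=\tau_\delta(A)$. Two points at distance at least $\delta/2$ form a packing tree with radii $\delta/8$, so
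$$\tau\ge(\delta/8)^p.\tag{18}$$

Put $\rho_j=9^{-j}\delta$ for $j\ge0$. For $t\in A$, let $V_j(t)$ be the supremum of the sizes of the finite packing trees with centers in $A$ in which every child $w$ of the root satisfies
$$d(t_w,t)+3r_w\le\rho_j.$$
These are the trees that can be attached below a node with center $t$ and radius $\rho_j$. We have $0\le V_j\le\tau$. Set $V_{-1}=V_{-2}=\tau$.

We construct nested partitions of $A$, starting with the single cell $A$ at level $-1$. A cell $G$ of level $j-1$ is split into cells $G_1,G_2,\dots$ of level $j$ as follows. At step $i$, choose a point $s_i$ in the part of $G$ not yet removed, with $V_j(s_i)$ within $2^{-j-1}\tau$ of the supremum of $V_j$ over that part. Let $G_i$ be the intersection of that part with $B(s_i,4\rho_j)$, and remove it. We call $s_i$ the center of $G_i$, and we write $i_j(t)=i$ for $t\in G_i$.

Fix $t\in G_i$. The points $s_1,\dots,s_i$ are more than $4\rho_j$ apart. Since $t$ was available at each of the first $i$ steps,
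$$V_j(s_l)\ge V_j(t)-2^{-j-1}\tau,\qquad l\le i.$$
Make these points the centers of the children of a root, each with radius $\rho_j$, and attach a nearly optimal tree below each. The resulting packing tree has radii at most $\delta$, so its size is at most $\tau$.

If $j\ge2$, then $\operatorname{diam}G\le8\rho_{j-1}$, and so
$$d(s_l,t)+3\rho_j\le8\rho_{j-1}+3\rho_j\le\rho_{j-2}.$$
In that case the size is at most $V_{j-2}(t)$. For all $j\ge0$ we conclude that
$$\rho_j^p\log i_j(t)\le V_{j-2}(t)-V_j(t)+2^{-j-1}\tau.$$
This bounds $i$, so each splitting ends after finitely many steps. Summing over $j$ gives
$$\sum_{j\ge0}\rho_j^p\log i_j(t)\le3\tau.\tag{19}$$

For each cell of level $j\ge0$, with successive indices $i_0,\dots,i_j$, put mass
$$4^{-j-1}\prod_{l=0}^ji_l^{-2}$$
at its center. Since $\sum_i i^{-2}<2$, level $j$ receives total mass at most $2^{-j-1}$. Put the unused mass at any point of $A$, and call the resulting probability measure $m$.

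For $t\in A$ and $r\ge4\rho_j$,
$$\log\frac1{m(B(t,r))}\le2\sum_{l=0}^j\big(1+\log i_l(t)\big).$$
The intervals $[(4\rho_j)^p,(36\rho_j)^p)$, $j\ge0$, cover $(0,\delta^p]$. Using (19) and then (18), we obtain
$$\begin{aligned}
J(t,m,\delta^p)&\le2\cdot36^p\sum_{j\ge0}\rho_j^p\sum_{l=0}^j\big(1+\log i_l(t)\big)\\
&\le\frac94\,36^p\sum_{l\ge0}\rho_l^p\big(1+\log i_l(t)\big)\\
&\le\frac94\,36^p\Big(\frac98\delta^p+3\tau\Big)\le C_0\tau,
\end{aligned}$$
with $C_0=3\cdot10^5$. □
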